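\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Qb}{\overline{Q}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ldim}{Ldim}

\title{Generalization Bounds for Relational Learning under Spectral Independence:\\ The VC-Dimension Is Not Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
VC-dimension based bounds hold for relational data sampled uniformly from a larger structure, and for data that satisfies Dobrushin's condition. We ask whether they hold whenever each single hypothesis is estimated as accurately as from independent data, also after conditioning on any part of the sample. This property is known as spectral independence. The answer is negative. For every sample size we construct a sampling process in which all conditional correlations are arbitrarily small, yet a class of VC-dimension two has estimation error arbitrarily close to one. For a class of VC-dimension at most seven, no learning algorithm does noticeably better than guessing. We then show that the Littlestone dimension $L$ restores generalization: under spectral independence, a sample of size polynomial in $L$ suffices. As the correlations vanish, the worst-case error on $n$ individuals, for VC-dimension $d$, has the exact order $\sqrt{d/n}+L/n$.
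\end{abstract}

\section{Introduction}

A relational learner usually sees one fragment of a large structure, such as part of a social network, and has to select hypotheses that remain accurate on the rest. Ku\v{z}elka, Wang and Schockaert \cite{kws} proved that the VC-dimension controls the resulting error if the individuals in the fragment are sampled uniformly without replacement. In practice, the presence of one individual affects which others are observed. It is therefore important to know how much dependence such bounds can tolerate.

For one fixed hypothesis, the usual measure of dependence is the factor $\kappa$ by which it inflates the variance, so that $n$ observations are worth $n/\kappa$ independent ones. Requiring such a bound under every conditioning gives \emph{spectral independence} \cite{alo}, which has become a standard notion of weak dependence for Markov random fields. One would hope that the same effective sample size serves for a whole class of bounded VC-dimension. Under the stronger condition of Dobrushin, uniform convergence does hold \cite{dobrushin26}, which answers a question from \cite{dddj}.

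In this paper we show that this fails under spectral independence, and not only in the rate: neither uniform convergence nor learnability survives, however small the correlations are. We also show that bounds of the same kind hold once the Littlestone dimension is taken into account.

\section{Preliminaries}

All sets in this paper are finite. The letters $C$, $C_0$ and $c_0$ denote positive absolute constants, and $[n]=\{1,\dots,n\}$.

\subsection{Relational Learning Setting}

\subsubsection{Examples and hypotheses}

We use the notation of \cite{kws}. A \emph{relational example} $\Upsilon=(\mathcal{A},\cC)$ consists of a set $\cC$ of constants and the set $\mathcal{A}$ of true ground atoms over them. Its \emph{fragment} $\Upsilon\langle\mathcal{S}\rangle$ is the restriction to $\mathcal{S}\subseteq\cC$. A \emph{hypothesis of width $k$} is a $\{0,1\}$-valued function $f$ of relational examples with $k$ constants, for instance the truth value of a first-order theory. We write $Q_{\Upsilon,k}(f)$ for the average of $f$ over all size-$k$ fragments of $\Upsilon$.

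A \emph{design of size $n$} on a global example $\aleph=(\mathcal{A}_\aleph,\cC_\aleph)$ is a random vector $X=(X_1,\dots,X_n)$ of distinct constants from $\cC_\aleph$. The training example is $\Upsilon=\aleph\langle\{X_1,\dots,X_n\}\rangle$, and we put
\[
\Qb_k(f)=\E\left[Q_{\Upsilon,k}(f)\right].
\]
For uniform sampling, $\Qb_k=Q_{\aleph,k}$. A design is \emph{balanced} if all constants are equally likely to be included, in which case $\Qb_1=Q_{\aleph,1}$.

\subsubsection{Weakly dependent designs}

For $S\subseteq[n]$ let $X_S=(X_i)_{i\in S}$. We only condition on values of positive probability.

\begin{definition}[Spectral independence]
Let $\kappa\ge1$. A random vector $X$ is \emph{$\kappa$-spectrally independent} if for all $S$, all values $x_S$ and all real functions $g_i$,
\[
\Var\Big(\sum_{i\notin S}g_i(X_i)\;\Big|\;X_S=x_S\Big)\le\kappa\sum_{i\notin S}\Var\big(g_i(X_i)\mid X_S=x_S\big).
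\]
\end{definition}

\begin{example}
Independent coordinates have $\kappa=1$. Uniform sampling without replacement has $\kappa=2$. Dobrushin's condition implies spectral independence with a constant that depends only on the Dobrushin coefficient \cite{blanca}.
\end{example}

Our negative results hold under a much stronger assumption, a block version of the $\varepsilon$-product measures of \cite{gll}.

\begin{definition}[$\varepsilon$-independence]
A random vector $X$ is \emph{$\varepsilon$-independent} if for all pairwise disjoint $S,I,J\subseteq[n]$, conditionally on any value of $X_S$, every function of $X_I$ has correlation at most $\varepsilon$ with every function of $X_J$.
\end{definition}

Such a vector is $(1+n\varepsilon)$-spectrally independent. Let $E_T$ be the conditional expectation given $X_T$, viewed as an orthogonal projection on $L^2$. Decomposing $L^2$ according to the value of $X_{T\cap T'}$ shows that $\varepsilon$-independence is equivalent to
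\begin{equation}\label{eq:op}
\|E_TE_{T'}-E_{T\cap T'}\|\le\varepsilon\qquad\text{for all }T,T'\subseteq[n].
\end{equation}

\subsection{VC-Dimension and Littlestone Dimension}

The \emph{VC-dimension} of a class $\cH$ is the largest size of a set of instances on which $\cH$ realizes every labeling. If it is at most $d$ and $Z_1,\dots,Z_m$ are independent, not necessarily identically distributed, then symmetrization and chaining \cite{dl} give, for some $C_0\ge1$,
\begin{equation}\label{eq:vc}
\E\sup_{f\in\cH}\Big|\frac1m\sum_{i=1}^m\big(f(Z_i)-\E f(Z_i)\big)\Big|\le C_0\sqrt{\frac dm}.
\end{equation}
In particular, every distribution is approximated on $\cH$, with this accuracy, by some multiset of $m$ instances.

The \emph{Littlestone dimension} $\Ldim(\cH)$ \cite{littlestone} is the largest depth of a complete binary tree with instances at its internal nodes such that each root-to-leaf path, read as a sequence of labels, is realized by a member of $\cH$. We set $\Ldim(\emptyset)=-1$. The Littlestone dimension lies between the VC-dimension and $\log_2|\cH|$. When a nonempty class is split by the label of one instance, at most one of the two parts keeps the Littlestone dimension of the class.

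\section{Motivation}

Relational marginal problems \cite{marginal} fit a model to estimates $Q_{\Upsilon,k}(f)$, and structure learning selects the formulas $f$ using the same training example. The estimates thus have to be accurate for all $f\in\cH$ simultaneously. It is easy to see that an unconditional variance bound cannot guarantee this.

\begin{example}\label{ex:lines}
Let the constants be the points of a large finite projective plane, and sample $n$ distinct points of a random line. The sampled points are almost pairwise independent, so each fixed unary hypothesis is estimated well. The lines form a class of VC-dimension two, and one of them contains the whole sample. However, once $X_1$ is fixed, each of the other points determines the line. Hence this design has $\kappa\ge n-1$.
\end{example}

The example suggests that conditioning always exposes overfitting. A hypothesis from a VC class is approximately determined by a few sampled individuals. Disjoint parts of the sample should therefore identify the same overfitting hypothesis, which would make them correlated. The flaw in this reasoning is that approximate agreement need not produce any common function. In our construction the sample is a chain of nested sets. Each set almost tells us which hypothesis overfits the sets below it, yet no nonconstant function can be computed, even approximately, from two disjoint parts of the chain.

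\section{Summary of the Results}

The first theorem shows that no bound in terms of $n$, $\kappa$ and the VC-dimension is possible.

\begin{theorem}\label{thm:counter}
For every $n\ge1$ and $\varepsilon>0$ there are a global example $\aleph$ and a balanced $\varepsilon$-independent design of size $n$ with the following property. For each $k\in[n]$ there is a class $\cH$ of width $k$, with VC-dimension at most $2$ and Littlestone dimension at most $n$, such that
\[
Q_{\aleph,k}(f)\le\varepsilon\quad\text{and}\quad\Qb_k(f)\le\varepsilon\qquad\text{for all }f\in\cH,
\]
whereas with probability one some $f\in\cH$ has $Q_{\Upsilon,k}(f)=1$.
\end{theorem}

For small $\varepsilon$ this design also satisfies McDiarmid's inequality up to absolute constants (Remark~\ref{rem:conc}). So concentration of measure does not imply uniform convergence either.

Learning is sometimes possible without uniform convergence. The second theorem excludes this, even for noise-free labels and unrestricted predictors.

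\begin{theorem}\label{thm:nolearn}
For every $n\ge1$ and $\varepsilon>0$ there are a set $\mathit{Const}$ and a class $\cH$ of subsets of $\mathit{Const}$, of VC-dimension at most $7$, with the following property. Consider any randomized algorithm that maps training examples to subsets of $\mathit{Const}$. Then there are a global example $\aleph$ with $\cC_\aleph\subseteq\mathit{Const}$, whose only predicate is unary and has its extension in $\cH$, and a balanced $\varepsilon$-independent design of size $n$, such that the algorithm misclassifies an expected fraction of at least $1/2-\varepsilon$ of $\cC_\aleph$.
\end{theorem}

The third theorem is a generalization bound for all spectrally independent designs. The effective sample size $\lfloor n/k\rfloor$ of \cite{kws} is divided by $4\kappa$, and the size of the global example plays no role.

\begin{theorem}\label{thm:upper}
Let $X$ be a $\kappa$-spectrally independent design of size $n$, and suppose that $m=\lfloor n/(4\kappa k)\rfloor\ge1$. For every class $\cH$ of width $k$ with VC-dimension $d\ge1$ and Littlestone dimension $L$,
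\[
\E\sup_{f\in\cH}\big|Q_{\Upsilon,k}(f)-\Qb_k(f)\big|\le C\,L^2(L+\log m)\sqrt{\frac dm}.
\]
\end{theorem}

By Theorem~\ref{thm:counter}, a polynomial dependence on $L$ is necessary. For very small correlations and $k=1$ we can determine this dependence exactly.

\begin{theorem}\label{thm:sharp}
For every $n$ there is $\varepsilon>0$ such that every $\varepsilon$-independent design of size $n$ and every class $\cH$ of width $1$, with VC-dimension $d\ge1$ and Littlestone dimension $L$, satisfy
\[
\E\sup_{f\in\cH}\big|Q_{\Upsilon,1}(f)-\Qb_1(f)\big|\le C\sqrt{\frac dn}+\frac Ln.
\]
Conversely, for all $2\le d\le L\le n$ and $\varepsilon>0$, the left-hand side is at least $c_0(\sqrt{d/n}+L/n)$ for some $\varepsilon$-independent design and some class whose dimensions are at most $d$ and $L$.
\end{theorem}

\section{Related Work}

Generalization bounds for relational data were obtained by Dhurandhar and Dobra \cite{dd}, and VC bounds under uniform sampling in \cite{kws}. We use the reduction from the latter paper in the proof of Theorem~\ref{thm:upper}. For time series, Yu \cite{yu} proved rates under $\beta$-mixing. Adams and Nobel \cite{an} proved that VC classes converge uniformly along every stationary ergodic process, but without a rate.

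Dagan, Daskalakis, Dikkala and Jayanti \cite{dddj} showed that VC classes are learnable under Dobrushin's condition, and uniform convergence was established recently in \cite{dobrushin26}. The learnability argument of \cite{dddj} needs two properties: empirical averages concentrate after conditioning, and conditioning on a few coordinates hardly moves their means. Our designs have the first property, so Theorem~\ref{thm:nolearn} shows that the second cannot be dropped.

Spectral independence comes from the theory of high-dimensional expanders \cite{al,alo}. Strong expanders of this kind share many properties of product measures, including hypercontractive inequalities \cite{gll} and Chernoff bounds \cite{dh}. Theorem~\ref{thm:counter} shows that the VC theorem is not among these properties.

The Littlestone dimension is known to govern martingale and adversarial laws of large numbers \cite{rst,adv}. Those results compare a sample with conditional means given the past, or with the stream from which it was drawn. They do not control the distance to the unconditional mean, which is what Theorems~\ref{thm:upper} and~\ref{thm:sharp} bound.

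Several tools are borrowed. Our geometries were inspired by the infinite free pseudospaces of model theory \cite{bp,tent}, and adding a level by taking cosets follows Danzer's power complexes \cite{danzer}. What we add is a way to make all conditional correlations small in a finite geometry of this kind. The polynomial spaces used for this are those of zonotopal algebra \cite{ap,hr}. Lemma~\ref{lem:lists} is a form of the irreducibility method from private learning, due to Ghazi, Golowich, Kumar and Manurangsi \cite{ggkm}; see also \cite{lyu}.

\section{Derivation of the Bounds}

Sections~\ref{sec:frames} and~\ref{sec:lift} construct families of affine subspaces that contain arbitrarily long chains, although containment among them has VC-dimension two. Section~\ref{sec:corr} shows that a random chain is $\varepsilon$-independent and proves Theorem~\ref{thm:counter}. Section~\ref{sec:nolearn} deduces Theorem~\ref{thm:nolearn}. The upper bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:sharp}.

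\subsection{Frames and Their Flats}\label{sec:frames}

Consider a finite family of sets that is closed under intersection and has a largest member. The \emph{join} of some sets or points is the smallest member containing them, and we denote it by $\vee$. The family has \emph{breadth two} if among any three members, one is contained in the join of the other two. By discarding members one at a time, every join is then the join of at most two of its terms.

In a family of breadth two, any three members can be numbered so that
\begin{equation}\label{eq:path}
y_1\cap y_3\subseteq y_2 .
\end{equation}
Indeed, applying the definition to the pairwise intersections gives a numbering with $y_1\cap y_3\subseteq(y_1\cap y_2)\vee(y_2\cap y_3)\subseteq y_2$.

\begin{definition}[Frame]
A \emph{frame of height $n$} is a family $\cW$ of linear subspaces of a finite-dimensional space $V_0$ over a finite field $\F_0$ such that:
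\begin{enumerate}
\item[(F1)] $\cW$ is closed under intersection, and each of its maximal chains has the form $0=W_1\subset W_2\subset\dots\subset W_{n+1}=V_0$;
\item[(F2)] $\cW$ has breadth two;
\item[(F3)] any three members of $\cW$ are spanned by subsets of one basis of $V_0$.
\end{enumerate}
\end{definition}

For example, $\{0,\F_0\}$ is a frame of height $1$. The three properties are preserved when we extend the scalars to a finite field $\F\supseteq\F_0$. We write $V=V_0\otimes\F$ and keep the same names for the extended subspaces.

The \emph{flats over $\F$} are the empty set and the cosets $a+W$ with $a\in V$ and $W\in\cW$. They are closed under intersection. Their maximal chains are
\[
\emptyset=y_0\subset y_1\subset\dots\subset y_n\subset y_{n+1}=V,\qquad y_j=a+W_j\ \ (j\ge1),
\]
and they correspond bijectively to pairs of a point $a$ and a maximal chain of $\cW$. We call $j$ the \emph{rank} of $y_j$, and $(y_1,\dots,y_n)$ a \emph{flag}.

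\begin{lemma}\label{lem:breadth}
The flats have breadth two.
\end{lemma}

\begin{proof}
First take three points $a_1,a_2,a_3$. For $\{i,j,l\}=\{1,2,3\}$, let $U_i$ be the smallest member of $\cW$ containing $a_j-a_l$, and let $Z_i=U_j\cap U_l$. By (F3),
\[
a_j-a_l\in U_i\cap(U_j+U_l)=Z_l+Z_j .
\]
Minimality of $U_i$ gives $U_i=Z_j\vee Z_l$. By (F2) we may assume that $Z_3\subseteq Z_1\vee Z_2=U_3$. Then $U_2=Z_1\vee Z_3\subseteq U_3$. Hence $a_3$ lies in $a_1+U_3$, which is the join of $a_1$ and $a_2$.

It follows that the join of any set of points is the join of at most two of them. Apply this to the union of three flats. The two points lie in two of the flats, whose join therefore contains the third.
\end{proof}

\subsection{From Flats to a Higher Frame}\label{sec:lift}

Chains of flats are one step longer than chains of the frame. We now represent the flats by linear subspaces, so that the construction can be repeated.

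For a finite list $A$ of linear forms on $V$, let $\cP(A)$ be the space of formal polynomials spanned by the products of the sublists of $A$, including the empty product. It is invariant under translations, and its members have degree at most $|A|$. We write $A\setminus g$ for the list with one occurrence of $g$ removed. The next lemma follows from the deletion--contraction property of these spaces \cite{ap,hr}. A proof is given in the appendix.

\begin{lemma}\label{lem:divide}
Let $g_j$, $j\in J$, be linearly independent entries of $A$. If the restriction of $\varphi\in\cP(A)$ to the affine subspace $\{g_j=\alpha_j \text{ for } j\in J\}$ is the zero polynomial, then $\varphi=\sum_{j\in J}(g_j-\alpha_j)\varphi_j$ with $\varphi_j\in\cP(A\setminus g_j)$.
\end{lemma}

Fix a frame $\cW$ of height $n$. For every triple of its members, repetitions allowed, choose a basis as in (F3), and append three copies of each coordinate form of this basis to $A$. It is essential that \emph{$A$ does not depend on $\F$}. Now take any $\F\supseteq\F_0$ with $|\F|>|A|$. By the Schwartz--Zippel lemma, a member of $\cP=\cP(A)$ vanishes at all points of a nonempty flat only if its restriction is the zero polynomial. For a flat $y$, define
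\[
N(y)=\{\varphi\in\cP:\varphi\text{ vanishes on }y\}.
\]
Thus $N(\emptyset)=\cP$ and $N(V)=0$.

\begin{lemma}\label{lem:glue}
If $y_1\cap y_3\subseteq y_2$, then $N(y_2\cap y_3)=N(y_3)+\big(N(y_1)\cap N(y_2)\big)$.
\end{lemma}

\begin{proof}
The inclusion $\supseteq$ and the case $y_3=\emptyset$ are clear. Let $y_3\ne\emptyset$ and $\varphi\in N(y_2\cap y_3)$. We need a member of $\cP$ that equals $\varphi$ on $y_3$ and vanishes on $y_1\cup y_2$.

The list $A$ contains three copies of a coordinate system $(g_j)$ in which each nonempty $y_i$ has the form $\{g_j=\alpha_{ij}\text{ for }j\in J_i\}$. Obtain $A'$ by removing the three copies of each $g_j$ with $j\in J_3$. These forms are constant on $y_3$, so removing them does not change the space of restrictions to $y_3$.

We first choose $\psi\in\cP(A')$ that equals $\varphi$ on $y_3$. If $y_2\cap y_3=\emptyset$, any choice will do. Otherwise, Lemma~\ref{lem:divide} applied to $y_2\cap y_3$ allows us to take
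\[
\psi=\sum_{j\in J_2\setminus J_3}(g_j-\alpha_{2j})\psi_j,\qquad\psi_j\in\cP(A'\setminus g_j),
\]
which vanishes on $y_2$. If $y_1$ meets $y_3$, then we are in this second case. The inclusion $y_1\cap y_3\subseteq y_2$ then forces $j\in J_1$ and $\alpha_{1j}=\alpha_{2j}$ for every $j\in J_2\setminus J_3$, so $\psi$ vanishes on $y_1$ as well. Thus $\psi$ vanishes on each of $y_1,y_2$ that meets $y_3$.

Suppose that $y_i$, $i\in\{1,2\}$, is nonempty and disjoint from $y_3$. Then $\alpha_{ij}\ne\alpha_{3j}$ for some $j\in J_i\cap J_3$, and
\[
\ell_i=\frac{g_j-\alpha_{ij}}{\alpha_{3j}-\alpha_{ij}}
\]
equals $0$ on $y_i$ and $1$ on $y_3$. In all other cases put $\ell_i=1$. The product $\ell_1\ell_2\psi$ has the required values. It belongs to $\cP$ because it uses at most two of the removed copies.
\end{proof}

Let $W(y)\subseteq\cP^*$ be the annihilator of $N(y)$. Equivalently, it is the span of the evaluations at the points of $y$.

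\begin{lemma}\label{lem:lift}
The map $y\mapsto W(y)$ is an order isomorphism from the flats onto a frame of height $n+1$ in $\cP^*$. No three proper subspaces from this frame span $\cP^*$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:glue} with $y_1=y_2$ gives $N(y\cap y')=N(y)+N(y')$ for all flats. Hence $W(y\cap y')=W(y)\cap W(y')$. If $a\in y\setminus y'$, then $1\in N(\{a\})+N(y')$, so some member of $N(y')$ is nonzero at $a$, and $W(y)\not\subseteq W(y')$. The map is therefore an order isomorphism onto its image and preserves intersections. This gives (F1) and, by Lemma~\ref{lem:breadth}, also (F2).

For (F3), number three flats as in \eqref{eq:path} and put $U_i=W(y_i)$. Taking annihilators in Lemma~\ref{lem:glue} yields
\begin{equation}\label{eq:distr}
U_3\cap(U_1+U_2)=U_2\cap U_3 .
\end{equation}
Choose a basis of $U_2$ that contains bases of its two subspaces $U_1\cap U_2$ and $U_2\cap U_3$. Add vectors that complete the former to a basis of $U_1$. This gives a basis of $U_1+U_2$. Then add vectors that complete the latter to a basis of $U_3$. By \eqref{eq:distr} the resulting set is independent, so it extends to a basis of $\cP^*$.

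Finally, take three flats different from $V$, and multiply one defining factor $g_j-\alpha_{ij}$ for each nonempty one. The product is a nonzero member of $\cP$ annihilated by $U_1+U_2+U_3$.
\end{proof}

\subsection{Bounding the Correlations}\label{sec:corr}

We keep the notation of Section~\ref{sec:lift}.

\begin{lemma}\label{lem:corr}
Suppose that a uniformly random flag of $\cW$ over $\F$ is $\varepsilon$-independent. Then, for every finite field $\F'\supseteq\F$, a uniformly random flag over $\F'$ of the frame from Lemma~\ref{lem:lift} is $\big(\varepsilon+\sqrt{|A|/|\F|}\big)$-independent.
\end{lemma}

\begin{proof}
Let $(Y_1,\dots,Y_n)$ be the old random flag, with $Y_0=\emptyset$ and $Y_{n+1}=V$. The new flag, which we index from $0$, is
\[
Y'_j=b+W(Y_j),\qquad j=0,\dots,n,
\]
where $b$ is uniform on $\cP^*\otimes\F'$ and independent of $Y$. For $T\subseteq\{0,\dots,n\}$, let $E_T$ and $E'_T$ be the conditional expectations given $Y_T$ and $Y'_T$. We use the convention $\min\emptyset=n+1$. Knowing $Y'_T$ is the same as knowing $Y_T$ and the class of $b$ modulo $W(Y_{\min T})$. Given this information, $b$ is uniform on that class, and $Y$ independently has its conditional law given $Y_T$.

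Fix a nontrivial additive character $\chi$ of $\F'$. The complex $L^2$ space of $(b,Y)$ is the orthogonal sum, over $\varphi\in\cP\otimes\F'$, of the spaces of functions $\chi(b(\varphi))\,g(Y)$. Fix $\varphi$, and let $D_j$ be multiplication by the indicator that $\varphi$ vanishes on $Y_j$. The character is trivial on $W(Y_j)$ exactly on this event. So $E'_T$ preserves the component of $\varphi$, and acts on $g$ as the projection
\[
D_{\min T}E_T=E_TD_{\min T}.
\]

Given $T$ and $T'$, put $R=T\cap T'$, and let $t,t',r$ be the minima of $T,T',R$. By \eqref{eq:op}, the operator $D_tE_TE_{T'}D_{t'}$ is within $\varepsilon$ of $D_tE_RD_{t'}$. It remains to compare the latter with $D_rE_R$. If $t=t'=0$, they are equal, because $D_0$ is the identity. Otherwise, taking adjoints if necessary, assume that $t\ge1$. Since $D_r$ commutes with $E_R$ and $D_rD_{t'}=D_r$, the difference is $(D_t-D_r)E_RD_{t'}$. As $Y_1\subseteq Y_t\subseteq Y_r$,
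\[
\|(D_t-D_r)E_R\|^2\le\max_{y_R}P\big[\varphi(Y_1)=0,\ \varphi|_{Y_r}\ne0\;\big|\;Y_R=y_R\big].
\]
Given $Y_R$, the point $Y_1$ is uniform on the flat $Y_r$. By the Schwartz--Zippel lemma the probability is at most $|A|/|\F|$. This verifies \eqref{eq:op} on every component.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
We may assume that $\varepsilon<1$. Start with the frame $\{0,\F_2\}$, whose flags have one entry and are trivially $0$-independent. Apply Lemmas~\ref{lem:lift} and~\ref{lem:corr} a total of $n-1$ times. Each time, first form $A$ and then choose the field so large that $\sqrt{|A|/|\F|}\le\varepsilon/n$. We obtain a frame $\cW$ of height $n$ whose uniformly random flag $Y$ is $\varepsilon$-independent over every finite extension field. Fix such a field with $|\F|\ge|\cW|/\varepsilon$.

The constants of $\aleph$ are the pairs $c=(j,y)$, where $j\in[n]$ and $y$ is a flag. We call $y_j$ the \emph{flat of $c$}. To sample, draw $Y$. Then, independently for each $j$, draw a uniform flag $Y^{(j)}$ whose $j$th entry is $Y_j$, and put $X_j=(j,Y^{(j)})$. Each $Y^{(j)}$ is a uniform flag, so the design is balanced.

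Given $Y$, the $X_j$ are independent, and $X_j$ determines $Y_j$ and has a law that depends only on $Y_j$. For disjoint $S,I,J$ it follows that
\[
\Cov\big(g(X_I),h(X_J)\mid X_S\big)=\Cov\big(\E[g\mid Y_I],\,\E[h\mid Y_J]\;\big|\;Y_S\big).
\]
The conditional variances do not increase when we pass to the right-hand side. Hence $X$ is $\varepsilon$-independent.

For a flat $z$ of rank $n$, let $f_z$ be the hypothesis which states that the flats of all $k$ constants are contained in $z$. Let $\cH$ consist of these hypotheses. The value of $f_z$ on a fragment only depends on whether the join of its flats is contained in $z$. By Lemma~\ref{lem:breadth}, any three fragments can be ordered so that the labeling $(1,1,0)$ is impossible. So the VC-dimension is at most $2$. Along the all-ones path of a shattered tree, the join of the fragments seen so far must grow strictly at each step, and it stays inside a flat of rank $n$. So $\Ldim(\cH)\le n$.

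Both $Q_{\aleph,k}(f_z)$ and $\Qb_k(f_z)$ are at most
\[
\frac1n\sum_{j=1}^nP[Y_j\subseteq z]\le P[Y_1\subseteq z]\le\frac1{|\F|}\le\varepsilon .
\]
On the other hand, $Q_{\Upsilon,k}(f_z)=1$ for $z=Y_n$.
\end{proof}

\begin{remark}\label{rem:conc}
Let $\varepsilon\le e^{-n}/4$, and let $G$ be a function that changes by at most $1$ when one coordinate changes. Then there is a number $b$ such that
\[
P\big[|G(X)-b|\ge3s\big]\le11e^{-2s^2/n}\qquad\text{for all }s>0.
\]
Indeed, since $Y$ is a uniform maximal chain, the odd coordinates of $X$ are independent given the even ones, and vice versa. Let $G_0$ and $G_1$ be the conditional expectations of $G$ given the two halves. By McDiarmid's inequality, $P[|G-G_i|\ge s]\le2e^{-2s^2/n}$. If $b$ is a median of $G_1$, then $\varepsilon$-independence gives
\[
\tfrac12P[G_0\ge b+2s]-\varepsilon\le P[G_0\ge b+2s,\ G_1\le b],
\]
and likewise for the lower tail. Hence $P[|G_0-b|\ge2s]\le8e^{-2s^2/n}+4\varepsilon$. The claim follows because only $s\le n/3$ matters. The same argument applies after conditioning on any $X_S$.
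\end{remark}

\subsection{From Overfitting to Unlearnability}\label{sec:nolearn}

We now combine many copies of this example. They share constants in such a way that a training example and a test constant determine everything about the label of the latter, except for one bit.

\begin{proof}[Proof of Theorem~\ref{thm:nolearn}]
We use the flats, constants and design from the previous proof. Call a flat \emph{proper} if its rank is in $[n]$. Call two proper flats \emph{far} if no proper flat meets both; far flats are disjoint. Let $\mathcal{E}$ be the set of far pairs $(z,v)$ in which $z$ has rank $n$. Such a pair \emph{covers} a flat $u$ if $u\subseteq z$ or $u\subseteq v$.

For $s\in\{0,1\}^{\mathcal{E}}$ and a constant $c$ with flat $u$, define a new constant and a label by
\[
c[s]=\big(c,\ (s_e)_{e\text{ does not cover }u}\big),\qquad\sigma_s(u)=\sum_{z:\,(z,u)\in\mathcal{E}}s_{(z,u)}\pmod 2 .
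\]
Let $\mathit{Const}$ consist of all $c[s]$. The global example $\aleph_s$ has the constants $c[s]$ for this fixed $s$. Its predicate holds on the set $f_s$ of those whose flat $u$ has $\sigma_s(u)=1$. Its design $(X_1[s],\dots,X_n[s])$ is a renamed copy of $X$, so it is balanced and $\varepsilon$-independent. Let $\cH$ consist of all sets $f_s$.

Suppose that $\cH$ shatters a set $U$ of eight constants, and choose $s$ with $U\subseteq f_s$. Two constants of $\aleph_s$ with the same flat belong to the same members of $\cH$, so we may identify $U$ with eight distinct flats. For $u\in U$, take $s'$ with $f_{s'}\cap U=U\setminus\{u\}$. Every pair on which $s$ and $s'$ differ covers all of $U\setminus\{u\}$. Since $u$ is lost, one of these pairs changes its name or its label. We obtain:
\begin{quote}
$(*)$ For each $u\in U$, some $(z,v)\in\mathcal{E}$ covers all of $U\setminus\{u\}$ and either does not cover $u$ or has $v=u$.
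\end{quote}
In particular, seven of the flats are covered by one pair, so four of them lie in a common proper flat. Their join $w$ is proper, and by Lemma~\ref{lem:breadth} it is the join of two of them, say $u_1$ and $u_2$. One of the other two, say $u$, is strictly contained in $w$. Apply $(*)$ to this $u$. As $w$ cannot meet both $z$ and $v$, the flats $u_1$ and $u_2$ lie on the same side of the pair. So $u\subsetneq w\subseteq z$ or $u\subsetneq w\subseteq v$. In both cases $u$ is covered and $u\ne v$, a contradiction. Hence the VC-dimension is at most $7$.

Now draw $s$ uniformly, and independently draw $X$ and a uniform test constant $c$. Let $z=Y_n=a+W$, where $a$ is uniform on $V$, and let $v=a'+W'$ be the flat of $c$. If $z$ and $v$ are not far, then $a-a'\in W+W'+W''$ for some $W''\in\cW\setminus\{V\}$. Each such sum is a proper subspace by Lemma~\ref{lem:lift} (and trivially if $n=1$). So this event has probability at most $|\cW|/|\F|\le\varepsilon$.

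If $z$ and $v$ are far, flip the bit $s_{(z,v)}$. The pair covers all $Y_j$ and $v$, so the constants $X_j[s]$ and $c[s]$ do not change. The training labels do not change either, because $v\ne Y_j$. The test label $\sigma_s(v)$ flips. Thus, given $X$ and $c$, every algorithm errs with probability $1/2$. Its error averaged over $s$ is at least $(1-\varepsilon)/2$, and so some $\aleph_s$ is as required.
\end{proof}

\subsection{Bounding Expected Error}\label{sec:upper}

The proof of Theorem~\ref{thm:upper} compares two training examples that share a random subsample. Their estimates are close on the whole class. We will assign to each example a short list of functions that changes little between the two. Spectral independence then forces any overfitting to show up in a single fixed function.

Let $t=km\le n/(4\kappa)$. Let $I$ be a uniform size-$t$ subset of $[n]$, independent of $X$. Let $X'$ be a conditionally independent copy of $X$ given $(I,X_I)$, and let $\Upsilon'$ be its training example. The next lemma is the standard local-to-global variance argument \cite{al,alo}.

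\begin{lemma}\label{lem:gap}
For every function $u$ with values in a Euclidean space,
\[
\E\|u(X)-\E u(X)\|^2\le\E\|u(X)-u(X')\|^2 .
\]
\end{lemma}

\begin{proof}
It suffices to treat real $u$. Condition on a value of $X_S$, and under this law let $g_i=\E[u\mid X_i]$ for $i\notin S$. Then
\[
\sum_i\Var g_i=\Cov\Big(u,\sum_ig_i\Big)\le\Big(\kappa\,\Var(u)\sum_i\Var g_i\Big)^{1/2},
\]
so $\sum_i\Var g_i\le\kappa\Var(u)$. While $|S|<t$, revealing one more random coordinate therefore removes at most a fraction $\kappa/(n-|S|)\le2\kappa/n$ of the expected conditional variance. After $t$ steps, at least half of the variance remains. Finally, $\E(u(X)-u(X'))^2=2\,\E\Var(u\mid I,X_I)$.
\end{proof}

The lists are provided by the following lemma, which is proved in the appendix.

\begin{lemma}\label{lem:lists}
Let $\Ldim(\cH)=L$, let $p\ge1$ be an integer, and put $B=(2^Lp)^L$. To every nonempty $G\subseteq\cH$ one can assign a number $\rho(G)\in\{0,\dots,L\}$ and a set $\Lambda(G)$ of $\{0,1\}$-valued functions such that:
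\begin{enumerate}
\item[(i)] each $h\in\Lambda(G)$ agrees on any $p$ instances with some member of $G$;
\item[(ii)] if $G\subseteq G'$ then $\rho(G)\le\rho(G')$, and in case of equality $\Lambda(G)\subseteq\Lambda(G')$;
\item[(iii)] $1\le|\Lambda(G)|\le B$.
\end{enumerate}
\end{lemma}

We put $\Lambda(\emptyset)=\emptyset$, and let $\widehat{\cH}$ be the union of $\cH$ and all the lists. If $p>d$, then (i) shows that $\widehat{\cH}$ also has VC-dimension $d$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The bound is trivial if $m<d$. Otherwise let $\delta=C_0\sqrt{d/m}$, and apply Lemma~\ref{lem:lists} with $p=2m$.

Let $\Gamma$ be the fragment induced by $X_I$. Given $X$, it is a uniform size-$t$ fragment of $\Upsilon$. By \cite[Lemma~1]{kws}, $Q_{\Gamma,k}$ is then a conditional expectation of the empirical distribution of $m$ independent uniform size-$k$ fragments of $\Upsilon$. The same holds with $X'$ in place of $X$, since $(I,X')$ has the law of $(I,X)$. Jensen's inequality and \eqref{eq:vc} give
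\begin{equation}\label{eq:D}
\E D\le2\delta,\qquad\text{where }D=\sup_{f\in\cH}|Q_{\Upsilon,k}(f)-Q_{\Upsilon',k}(f)| .
\end{equation}
For any fixed $\{0,1\}$-valued $h$, the same representation and Lemma~\ref{lem:gap} give
\begin{equation}\label{eq:single}
\Var Q_{\Upsilon,k}(h)\le2\,\E\big(Q_{\Upsilon,k}(h)-Q_{\Gamma,k}(h)\big)^2\le\frac1{2m}.
\end{equation}

For real $a$, let
\[
G_a(X)=\{f\in\cH:Q_{\Upsilon,k}(f)-\Qb_k(f)\ge a\}.
\]
Let $u(G)\in\mathbb{R}^{\widehat{\cH}}$ be the indicator vector of $\Lambda(G)$ scaled to unit length, with $u(\emptyset)=0$. We write $u_a(X)=u(G_a(X))$.

We first bound the variance of $u_a$ from below. By \eqref{eq:vc}, each of the distributions $Q_{\Upsilon,k}$ and $\Qb_k$ is approximated on $\widehat{\cH}$ within $\delta$ by $m$ instances. A function $h\in\Lambda(G_a(X))$ agrees on these $2m$ instances with a member of $G_a(X)$. Hence $Q_{\Upsilon,k}(h)-\Qb_k(h)\ge a-4\delta$. For $a\ge5\delta$, \eqref{eq:single} and Chebyshev's inequality show that each fixed coordinate of $u_a(X)$ is nonzero with probability at most $1/2$. Cauchy--Schwarz in each coordinate gives $\|\E u_a\|^2\le\frac12\E\|u_a\|^2$. By Lemma~\ref{lem:gap}, for $a\ge5\delta$,
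\begin{equation}\label{eq:tail}
P[G_a(X)\ne\emptyset]=\E\|u_a(X)\|^2\le2\,\E\|u_a(X)-u_a(X')\|^2 .
\end{equation}

To bound the right-hand side, define $\Phi(\emptyset)=0$ and
\[
\Phi(G)=(\rho(G)+1)(2+\ln B)+\ln|\Lambda(G)| .
\]
For $G\subseteq G'$ we have $\|u(G)-u(G')\|^2\le\Phi(G')-\Phi(G)$. Indeed, if both classes are nonempty with the same $\rho$, the lists are nested, and
\[
\|u(G)-u(G')\|^2=2-2\sqrt{\frac{|\Lambda(G)|}{|\Lambda(G')|}}\le\ln\frac{|\Lambda(G')|}{|\Lambda(G)|}.
\]
In all other cases with $G'\ne\emptyset$, the squared distance is at most $2$ and $\Phi$ increases by at least $2$.

Both $G_a(X)$ and $G_a(X')$ lie between $G_{a+D}(X)$ and $G_{a-D}(X)$. Therefore
\[
\|u_a(X)-u_a(X')\|^2\le4\big[\Phi(G_{a-D}(X))-\Phi(G_{a+D}(X))\big].
\]
The function $a\mapsto\Phi(G_a(X))$ decreases from $\Phi(\cH)$ to $0$, so the bracket integrates over $\mathbb{R}$ to $2D\,\Phi(\cH)$. Combining this with \eqref{eq:D} and \eqref{eq:tail},
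\[
\E\sup_{f\in\cH}\big(Q_{\Upsilon,k}(f)-\Qb_k(f)\big)_+=\int_0^\infty P[G_a(X)\ne\emptyset]\,da\le5\delta+32\,\delta\,\Phi(\cH).
\]
We have $\Phi(\cH)\le(L+2)(2+\ln B)=O(L^2(L+\log m))$. Applying the same argument to the complements of the hypotheses bounds the deviations of the other sign.
\end{proof}

\subsection{The Exact Rate for Vanishing Correlations}\label{sec:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We identify size-$1$ fragments of $\aleph$ with constants. For the upper bound we may assume that $L<n$. Apply Lemma~\ref{lem:lists} with $p=2n$. Let $\delta=C_0\sqrt{d/n}$, and fix a sequence $Z$ of $n$ constants that approximates $\Qb_1$ on $\widehat{\cH}$ within $\delta$.

For $T\subseteq[n]$ and a labeling $\sigma\in\{0,1\}^{2n}$ of $(Z,X)$, let $G(T,\sigma)$ consist of the members of $\cH$ that agree with $\sigma$ on $Z$ and on $X_T$. Let $\Lambda_i(X)$ be the union of the lists $\Lambda(G(T,\sigma))$ over all $\sigma$ and all $T\not\ni i$. This set does not depend on $X_i$, and its size is at most $B'=8^n(2^{n+1}n)^n$.

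Given $f\in\cH$, let $\sigma$ be its labeling. Start with $T=[n]$, and delete an index from $T$ whenever this increases $\rho(G(T,\sigma))$. The process stops after at most $L$ deletions. Take any $h\in\Lambda(G(T,\sigma))$ and call it the \emph{representative} of $f$. By (i), it agrees with $f$ on $Z$ and on all but at most $L$ of the $X_i$. Hence
\begin{equation}\label{eq:rep}
|Q_{\Upsilon,1}(f)-\Qb_1(f)|\le|Q_{\Upsilon,1}(h)-\Qb_1(h)|+\frac Ln+2\delta .
\end{equation}
By (ii), the representative belongs to $\Lambda_i(X)$ for every $i\in[n]$.

We next show that the representatives usually come from one fixed list. Let $\Omega_h$ be the event that $h\in\bigcap_i\Lambda_i(X)$, and let $\gamma=1/(n^2B')$. An \emph{$i$-line} is the set of outcomes with a given value of $X_{[n]\setminus\{i\}}$. Starting from $\Omega_h$, as long as the current set has conditional probability in $(0,\gamma)$ on some line, remove its part on that line. Call the result $\Omega'_h$. Each line is used at most once, and an $i$-line is only used if $h\in\Lambda_i$ on it. So
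\[
\sum_hP[\Omega_h\setminus\Omega'_h]\le\gamma\sum_{i=1}^n\E|\Lambda_i(X)|\le\frac1n .
\]
Suppose that $P[\Omega'_h]>0$, and let $g$ be the indicator of $\Omega'_h$. Then $E_{[n]\setminus\{i\}}\,g\ge\gamma g$ for every $i$. By \eqref{eq:op}, the product of these $n$ operators is within $n\varepsilon$ of $E_\emptyset$. Applying the product to $g$ and taking the inner product with $g$ yields
\[
\gamma^nP[\Omega'_h]\le P[\Omega'_h]^2+n\varepsilon P[\Omega'_h].
\]
If $n\varepsilon\le\gamma^n/2$, then $P[\Omega'_h]\ge\gamma^n/2$. Since $\sum_hP[\Omega_h]\le B'$, the set $\cH^*$ of such $h$ has at most $2B'/\gamma^n$ members. With probability at least $1-1/n$ it contains all representatives.

Each vector $(h(X_i))_{h\in\cH^*}$ takes at most $R=2^{2B'/\gamma^n}$ values, a number that depends only on $n$. By $\varepsilon$-independence, the joint law of these $n$ vectors is within $R^nn\varepsilon$, in total variation, of the product of its marginals. Choose $\varepsilon$ so that this is at most $1/n$. Then \eqref{eq:vc} for $\cH^*$, together with \eqref{eq:rep}, bounds the expected error by $L/n+3\delta+2/n$.

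For the converse it suffices to attain each term separately. Independent individuals with uniformly random colors from $[d]$, and the class of all unions of colors, give the classical lower bound of order $\sqrt{d/n}$. This class has Littlestone dimension $d$. For the other term, apply Theorem~\ref{thm:counter} with sample size $L$ and $\varepsilon\le1/2$. Append $n-L$ fixed constants on which all hypotheses vanish. The error is then at least $L/(2n)$.
\end{proof}

\section{Concluding Remarks}

We have shown that the effective sample size for single hypotheses, even under arbitrary conditioning, gives no guarantee for classes of bounded VC-dimension. The VC bounds known for uniform sampling and under Dobrushin's condition therefore rely on more than small correlations or concentration of measure. For classes of bounded Littlestone dimension, small correlations are enough.

Several questions remain open. For constant $\kappa$, $k$, $d$ and accuracy, our bounds on the required sample size are of order $L$ from below and $L^6$ from above. Theorem~\ref{thm:sharp} suggests that the lower bound may be the right one. The Littlestone dimension is needed in the worst case, but not for every class; thresholds, for instance, generalize by a bracketing argument. It would be interesting to characterize exactly which classes generalize under spectral independence. Finally, the domains in our construction grow extremely fast with $n$, and we do not know how small they can be.

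\appendix

\section{Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:divide}]
For $v\in V$, let $\deg_v\varphi$ be the degree in $\tau$ of the formal polynomial $\varphi(x+\tau v)$. This degree is additive over products. Let $\mathcal{D}(A)$ be the space of polynomials $\varphi$ such that, for every $v$, $\deg_v\varphi$ is at most the number of entries $g$ of $A$ with $g(v)\ne0$. Clearly $\cP(A)\subseteq\mathcal{D}(A)$. By additivity, for a nonzero entry $g$ of $A$,
\begin{equation}\label{eq:div}
g\theta\in\mathcal{D}(A)\quad\Longrightarrow\quad\theta\in\mathcal{D}(A\setminus g).
\end{equation}

We show that $\cP(A)=\mathcal{D}(A)$ by induction on $|A|$, for all spaces $V$ at once. If $A$ has no nonzero entry, both consist of the constants. Otherwise, let $g$ be a nonzero entry and $\varphi\in\mathcal{D}(A)$. The restriction of $\varphi$ to $\ker g$ lies in $\mathcal{D}((A\setminus g)|_{\ker g})$. By induction it is the restriction of some $\psi\in\cP(A\setminus g)$. Then $\varphi-\psi=g\theta$, where $\theta\in\cP(A\setminus g)$ by \eqref{eq:div} and induction. Hence $\varphi\in\cP(A)$.

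We now prove the lemma by induction on $|J|$, the case $J=\emptyset$ being trivial. By translation invariance we may assume that all $\alpha_j$ are zero. Pick $i\in J$ and apply the induction hypothesis on $\ker g_i$. Lifting the coefficients to $V$, we find $\varphi_j\in\cP(A\setminus g_j)$ such that $\varphi-\sum_{j\ne i}g_j\varphi_j$ restricts to zero on $\ker g_i$. This polynomial lies in $\cP(A)$. By \eqref{eq:div} it equals $g_i\varphi_i$ with $\varphi_i\in\cP(A\setminus g_i)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lists}]
Call a function $h$ a \emph{$q$-center} of a nonempty class $K$ if, for every set of at most $q$ instances, the members of $K$ that agree with $h$ on this set form a class with the same Littlestone dimension as $K$. Put $p_r=2^{L-r}p$. Let $\rho(G)$ be the largest $r$ such that some $K\subseteq G$ with $\Ldim(K)=r$ has a $p_r$-center, and let $\Lambda(G)$ be the set of all such centers for this $r$. Singletons qualify with $r=0$. Properties (i) and (ii), and the lower bound in (iii), are immediate.

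For the upper bound, fix $r=\rho(G)$ and let $q_j=1+\sum_{r<i\le j}p_i$. We claim that for $r\le j\le L$ and every $G'\subseteq G$ with $\Ldim(G')\le j$, at most $\prod_{r<i\le j}(p_i+1)$ functions are $q_j$-centers of subclasses of $G'$ of dimension $r$. Since $q_L\le p_r$, the case $j=L$ gives
\[
|\Lambda(G)|\le\prod_{i=1}^L(p_i+1)\le B .
\]

Let $j=r$. If two such centers differed on an instance, then splitting $G'$ by that instance would leave two parts of dimension at least $r$. This contradicts $\Ldim(G')\le r$.

Let $j>r$. By induction we may assume that $\Ldim(G')=j$. Let $h_0$ assign to each instance a label whose part of $G'$ has the larger dimension. By the maximality of $r$, the function $h_0$ is not a $p_j$-center of $G'$. So there is a set $T$ of at most $p_j$ instances such that the members of $G'$ agreeing with $h_0$ on $T$ form a class of dimension less than $j$. For each $x\in T$, so do the members disagreeing with $h_0$ at $x$. This gives at most $p_j+1$ classes.

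If $h$ is a $q_j$-center of a class $K\subseteq G'$ of dimension $r$, let $K'$ consist of the members of $K$ that agree with $h$ on $T$. Then $K'$ has dimension $r$, is contained in one of those classes, and has $h$ as a $q_{j-1}$-center. The claim follows from the induction hypothesis.
\end{proof}

\end{document}
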